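\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\roles}{\mathcal{R}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\,\mathcal{U}\,}
\newcommand{\out}{\mathit{out}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Concurrent Game Structures with Roles:\\
  Equivalence without Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Pedersen, Dyrkolbotn, Ka\'zmierczak and Parmann proved that a
  concurrent game structure with roles satisfies the same \acro{atl}
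  formulas as its translation into an ordinary concurrent game
  structure. We give a short direct proof of their theorem, made of
  one counting observation and one construction on computations. It
  uses no fixed point characterizations and no outside results. The
  setting is theirs: finitely many agents, finitely many actions at
  each state, and an arbitrary set of states.
\end{abstract}

\section{Introduction}

The strategic logic \acro{atl} \cite{AHK} is usually interpreted over
concurrent game structures (\acro{cgs}), whose transitions depend on
who does what. In a concurrent game structure with \emph{roles}
(\acro{rcgs}) they depend only on how many agents of each role choose
each action. The main theorem of Pedersen, Dyrkolbotn, Ka\'zmierczak
and Parmann \cite[Theorem~1]{PDKP} says that a surjective translation
$f$ from \acro{rcgs}s to \acro{cgs}s preserves the truth of all
\acro{atl} formulas.

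Their proof has three stages. It lifts strategies from $S$ to $f(S)$,
compares the families of sets that a coalition can enforce in one step,
and then passes to infinite computations by describing ``always'' and
``until'' as extremal fixed points. The last stage needs these
descriptions in both semantics. For \acro{cgs}s they are quoted, and
for \acro{rcgs}s their verification is left to the reader.

We compare the outcomes of corresponding strategies directly. The first
two stages become two instances of one short lemma. The third is
replaced by a single construction: given a computation, let the agents
always repeat what they did on their \emph{first visit} to the current
state.

Section~\ref{sec:roles} contains the definitions and the whole proof.
Section~\ref{sec:recall}, on which the proof does not depend, shows
that strategies in $f(S)$ may also be given perfect recall.
Section~\ref{sec:concl} discusses related work.

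\section{Role-based semantics and its equivalence with the standard one}
\label{sec:roles}

We use the definitions of \cite{PDKP}. The clause for $\Box$ and the
semantics over \acro{cgs}s are not spelled out there, and we take them
from the preliminary version \cite{DKPP}. We write
$[n]=\{1,\dots,n\}$, and $\lambda[i]$ for the entry at position
$i\geq 0$ of a sequence $\lambda$.

\begin{definition}
  Both kinds of structure have agents $\agents=[n]$, a non-empty set
  $Q$ of states, a set $\Pi$ of letters and a labelling
  $\pi:Q\to\wp(\Pi)$. Below, $A\subseteq\agents$ is a coalition, and
  \emph{complete} refers to the case $A=\agents$.
  \begin{itemize}
  \item In a \acro{cgs} $M=\langle\agents,Q,\Pi,\pi,d,\delta'\rangle$,
    agent $a$ has $d_a(q)\in\mathbb N^+$ actions at $q$. An
    \emph{$A$-tuple} at $q$ is a function $t$ on $A$ with
    $t(a)\in[d_a(q)]$. The function $\delta'_q$ sends complete tuples
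    at $q$ to states.
  \item In an \acro{rcgs}
    $S=\langle\agents,R,\roles,Q,\Pi,\pi,\act,\delta\rangle$, agent $a$
    has a role $\roles(q,a)$ at $q$, taken from the finite set $R$, and
    role $r$ has $\act(q,r)\in\mathbb N^+$ actions. Let $A_{r,q}$ be
    the set of members of $A$ with role $r$ at $q$. A \emph{ballot of
    role $r$} at $q$ is a pair $(r,j)$ with $j\in[\act(q,r)]$. An
    \emph{$A$-profile} at $q$ is a multiset of ballots with exactly
    $|A_{r,q}|$ ballots of each role $r$. The function $\delta_q$ sends
    complete profiles at $q$ to states.
  \end{itemize}
\end{definition}

In \cite{PDKP} a profile is written as a list of votes
$\langle v_1,\dots,v_{|R|}\rangle$, where $v_r(j)\geq 0$ is the
multiplicity of the ballot $(r,j)$. The componentwise order $\leq$ used
there is inclusion of multisets.

\begin{example}[Sensor network]\label{ex:sensors}
  Following \cite{PDKP}, consider $n$ sensors sharing one role, and a
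  threshold $\theta\in[n]$. At $q_0$ each sensor either signals or
  stays silent. The system moves to $q_1$ if at least $\theta$ sensors
  signal, and otherwise remains at $q_0$. From $q_1$ it always returns
  to $q_0$. The letter $p$ holds only at $q_1$.
\end{example}

An \emph{$A$-strategy} $s$ assigns to each state $x$ an $A$-tuple at
$x$ (in a \acro{cgs}) or an $A$-profile at $x$ (in an \acro{rcgs}). In
an \acro{rcgs}, strategies are ordered state by state, and a complete
strategy $c$ determines the computation $\lambda_{c,q}$ that starts at
$q$ and always moves from $x$ to $\delta_x(c(x))$. The \emph{outcomes}
of $s$ from $q$ are
\begin{align*}
  \out_S(s,q)&=\{\lambda_{c,q}\mid c\text{ is a complete strategy and }
               c\geq s\},\\
  \out_M(s,q)&=\{\lambda\in Q^\omega\mid \lambda[0]=q
               \text{ and, for each $i$, }
               \lambda[i+1]=\delta'_{\lambda[i]}(t_i)\\
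             &\hspace{6.2em}\text{for some complete tuple $t_i$
               extending }s(\lambda[i])\}.
\end{align*}
Note the difference. When a state is revisited, the agents outside $A$
may act differently in a \acro{cgs}, but they must repeat their votes
in an \acro{rcgs}.

\begin{definition}\label{def:sem}
  Formulas $\phi$ of \acro{atl} and objectives $\psi$ are given by
  \[
    \phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\catld{A}\psi,
    \qquad
    \psi::=\nxt\phi\mid\Box\phi\mid\phi\until\phi .
  \]
  In either kind of structure, letters and Boolean connectives have
  their usual meaning, and $\catld{A}\psi$ holds at $q$ iff there is an
  $A$-strategy all of whose outcomes from $q$ satisfy $\psi$. A
  sequence $\lambda$ satisfies $\nxt\phi_1$ iff $\phi_1$ holds at
  $\lambda[1]$; it satisfies $\Box\phi_1$ iff $\phi_1$ holds at every
  $\lambda[i]$; and it satisfies $\phi_1\until\phi_2$ iff $\phi_2$
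  holds at some $\lambda[i]$ and $\phi_1$ holds at $\lambda[j]$ for all
  $j<i$.
\end{definition}

The translation $f(S)$ keeps the agents, states and labelling of $S$.
Its actions and transitions are
\[
  d_a(q)=\act(q,\roles(q,a)),\qquad \delta'_q(t)=\delta_q(m_q(t)),
\]
where, for any $A$-tuple $t$, the $A$-profile $m_q(t)$ consists of one
ballot $(\roles(q,a),t(a))$ for each $a\in A$. A strategy $s$ in $f(S)$
gives the strategy $m(s):x\mapsto m_x(s(x))$ in $S$.

\begin{lemma}\label{lem:deal}
  Let $A\subseteq B\subseteq\agents$ and let $t$ be an $A$-tuple at $q$
  in $f(S)$. Then $m_q$ maps the $B$-tuples extending $t$ onto the
  $B$-profiles $F\geq m_q(t)$.
\end{lemma}

\begin{proof}
  Extending $t$ only adds ballots. Conversely, for such an $F$ the
  multiset $F-m_q(t)$ has $|B_{r,q}|-|A_{r,q}|$ ballots of role $r$,
  which is the number of agents of that role in $B\setminus A$. Hand
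  them out, one per agent, and let each agent play the action on its
  ballot.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{PDKP}}]\label{thm:main}
  The translation $f$ is surjective, and for every \acro{rcgs} $S$,
  state $q$ and \acro{atl} formula $\phi$,
  \[
    S,q\models\phi\quad\text{iff}\quad f(S),q\models\phi .
  \]
\end{theorem}

\begin{proof}
  Given a \acro{cgs} $M$, put $R=\agents$, $\roles(q,a)=a$ and
  $\act(q,a)=d_a(q)$. Each ballot now names its voter, so $m_q$ is a
  bijection from complete tuples to complete profiles, and
  $\delta_q=\delta'_q\circ m_q^{-1}$ defines an $S$ with $f(S)=M$.

  For the equivalence we use induction on $\phi$. Only the case
  $\phi=\catld{A}\psi$ needs an argument. By the induction hypothesis,
  the same sequences satisfy $\psi$ in $S$ and in $f(S)$. By
  Lemma~\ref{lem:deal}, applied to the empty tuple at each state, every
  $A$-strategy in $S$ has the form $m(s)$. So fix an $A$-strategy $s$
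  in $f(S)$ and put
  \[
    X=\out_S(m(s),q),\qquad Y=\out_{f(S)}(s,q).
  \]
  It suffices to show that $\psi$ holds throughout $X$ iff it holds
  throughout $Y$.

  Each step of a member of $X$ leads from a state $x$ to $\delta_x(F)$
  for some complete $F\geq m_x(s(x))$. By Lemma~\ref{lem:deal}, a
  complete tuple extending $s(x)$ makes the same step in $f(S)$. Hence
  $X\subseteq Y$, which gives one direction.

  Now suppose that $\psi$ holds throughout $X$. Given $\lambda\in Y$,
  produced by tuples $t_0,t_1,\dots$, let $u(x)=t_i$, where $i$ is the
  \emph{first} position of $x$ in $\lambda$. If $x$ does not occur, let
  $u(x)$ be any complete tuple extending $s(x)$. Then $m(u)\geq m(s)$,
  so $\lambda^*=\lambda_{m(u),q}$ lies in $X$ and satisfies $\psi$. Let
  $k\geq1$ be the first position at which $\lambda$ repeats a state,
  with $k=\infty$ if there is none. By construction, $\lambda^*$ agrees
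  with $\lambda$ at all positions $i\leq k$. If $k$ is finite,
  $\lambda^*$ then goes round the cycle just closed forever. In either
  case, each of its states first occurs before position $k$.
  \begin{itemize}
  \item If $\psi=\nxt\phi_1$, then $\lambda$ satisfies $\psi$ because
    $\lambda[1]=\lambda^*[1]$.
  \item If $\psi=\phi_1\until\phi_2$, the first $\phi_2$-state of
    $\lambda^*$ occurs before position $k$. Up to that point $\lambda$
    agrees with $\lambda^*$, so $\lambda$ satisfies $\psi$.
  \item If $\psi=\Box\phi_1$, let $x$ be any state on a member of $Y$,
    and choose $\lambda\in Y$ and $i$ with $\lambda[i]=x$ so that $i$
    is as small as possible. For this $\lambda$ we have $i<k$, since
    otherwise deleting its first cycle would give a member of $Y$ that
    reaches $x$ sooner. So $x=\lambda^*[i]$, and $\phi_1$ holds at $x$.
  \end{itemize}
  Thus $\psi$ holds throughout $Y$.
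\end{proof}

The proof does not depend on which style of outcome is attached to
which structure. By Lemma~\ref{lem:deal}, defining outcomes through
complete strategies gives $X$ in both structures, and defining them
step by step gives $Y$ in both. So the theorem holds for all four
combinations. The sets $X$ and $Y$ themselves can differ, however.

\begin{example}[Sensor network, continued]\label{ex:star}
  In Example~\ref{ex:sensors}, take $A=\emptyset$ and $q=q_0$. Then
  $X=\{q_0^\omega,(q_0q_1)^\omega\}$, whereas $Y$ also contains
  $q_0(q_0q_1)^\omega$. Hence the $\acro{atl}^*$ formula
  $\catld{\emptyset}\nxt\nxt\neg p$ holds at $q_0$ in $S$ and fails
  there in $f(S)$. With the outcomes of \cite{PDKP,DKPP}, the theorem
  therefore does not extend to $\acro{atl}^*$, and any proof of it must
  use the special form of \acro{atl} objectives.
\end{example}

\section{Strategies with perfect recall}
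\label{sec:recall}

The strategies of \cite{PDKP,DKPP} are memoryless. In \cite{AHK} a
strategy $\sigma$ for $A$ instead assigns to each finite non-empty
sequence of states an $A$-tuple at its last state, and the tuple $t_i$
in an outcome must extend $\sigma(\lambda[0]\cdots\lambda[i])$. It is
well known that this makes no difference for \acro{atl} (see, e.g.,
\cite{BJ}). For readers who prefer that semantics we include a proof,
valid for any set of states.

\begin{proposition}
  Theorem~\ref{thm:main} remains true if strategies in $f(S)$ have
  perfect recall.
\end{proposition}

\begin{proof}
  Memoryless strategies are a special case of strategies with recall.
  By induction on formulas, it is therefore enough to turn a strategy
  $\sigma$ in $f(S)$ whose outcomes from $q$ all satisfy $\psi$ into a
  memoryless strategy $s$ with the same property. Values of $s$ that we
  do not specify are arbitrary. For $\psi=\nxt\phi_1$, put
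  $s(q)=\sigma(q)$.

  Call a finite non-empty prefix of an outcome of $\sigma$ from $q$ a
  \emph{history}. For $\psi=\Box\phi_1$, choose a history $h_x$ ending
  in $x$ whenever there is one, and put $s(x)=\sigma(h_x)$. If $y$ can
  follow such an $x$ under $s$, then $h_xy$ is a history. So the
  outcomes of $s$ from $q$ visit only last states of histories, and
  these satisfy $\phi_1$.

  For $\psi=\phi_1\until\phi_2$ we may assume that $\phi_2$ fails at
  $q$. The histories without a $\phi_2$-state consist of
  $\phi_1$-states and form a finitely branching tree $T$ with no
  infinite branch. By K\"onig's lemma, $T$ is finite. Define $s$ as
  before, now taking $h_x$ to be a longest member of $T$ ending in $x$.
  If $y$ can follow such an $x$ under $s$, then either $\phi_2$ holds
  at $y$, or $h_xy\in T$ and so $h_y$ is longer than $h_x$. Thus every
  outcome of $s$ from $q$ reaches a $\phi_2$-state through
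  $\phi_1$-states.
\end{proof}

\section{Conclusions and related work}
\label{sec:concl}

The equivalence of the two semantics rests on two facts: leftover
ballots can be handed to leftover agents, and opponents need no memory
to spoil an \acro{atl} objective against a memoryless strategy. Our
proof works one strategy at a time. It shows that $s$ and $m(s)$
enforce the same \acro{atl} objectives from each state, so it never has
to describe the set of states from which a coalition can win.

The closest work is \cite{PDKP,DKPP}. The theorem, the maps $f$ and
$m$, and the use of one role per agent for surjectivity are theirs. So
is the idea of subtracting a coalition's votes and distributing the
rest: Lemma~\ref{lem:deal} is a common form of the arguments for Lemmas
1 and 2 of \cite{PDKP}. Our contribution is to merge those arguments
and to remove the fixed point stage. The tool for the latter is also
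familiar. Cutting a path at its first cycle is standard for
counterexamples in \acro{ctl} model checking \cite[Chapter~6]{BK} and
in the study of positional strategies \cite{EM}.

We know of no other proof of Theorem~\ref{thm:main} in the literature.
Later work on structures with one role \cite{PDK} keeps the same notion
of outcome and again appeals to fixed points. De Masellis and Goranko
\cite[Lemma~2]{DG} show that, in their homogeneous systems, strategies
with equal action counts have equal sets of outcomes. This is close in
spirit to our inclusion $X\subseteq Y$, but all their outcomes are
defined step by step, so the discrepancy of Example~\ref{ex:star} does
not arise. One could also invoke invariance of \acro{atl} under
alternating bisimulation \cite{AHKV}. That route would need the
counting argument, the invariance theorem, and in addition a treatment
of the memoryless opponents in $\out_S$. More general restrictions on
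the opponents' strategies are studied by Zhang, Song and Chen
\cite{ZSC}, who show that under imperfect information they can change
the truth of \acro{atl} formulas.

\end{document}
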